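# An efficient approximation scheme for $p$-median location interdiction on graphs of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $p$-median location interdiction, an interdictor deletes edges of a network within a budget so as to maximize the optimal $p$-median cost of what remains. The problem is $\mathsf{NP}$-hard on trees.

We give a deterministic algorithm that finds a $(1-\varepsilon)$-optimal strategy on graphs of treewidth $\tau$. The lengths, the interdiction costs, the budget and $p$ are arbitrary, and neither the budget nor $p$ is relaxed. For unit vertex weights, the running time is a function of $\tau$ and $\varepsilon$ times a fixed polynomial. For arbitrary positive integer weights, it is polynomial for fixed $\tau$ and $\varepsilon$. Unless $\mathsf P=\mathsf{NP}$, the problem with general lengths and costs has no fully polynomial approximation scheme on trees, and no $n^{1-\alpha}$-approximation on planar graphs for any $\alpha>0$. Under the same assumption, a minor-closed class therefore admits a polynomial-time approximation scheme if and only if its treewidth is bounded.

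## 1 Introduction

The $p$-median problem asks for $p$ locations in a network that minimize the total distance from the vertices to their nearest location. It is $\mathsf{NP}$-hard on general graphs and can be solved in polynomial time on trees [14, 22]. Dynamic programming over distance labels extends the latter result to graphs of bounded treewidth (cf. [4]).

Interdiction problems measure how much an optimal solution can suffer when part of a network is lost. An opponent with limited resources damages the network, after which the original problem is solved. A survey can be found in [21]. In location planning, much of this research assumes that the facilities already exist, and the opponent removes facilities [5] or edges [9].

We consider the opposite order of play, in which the edges are deleted first and the medians are placed afterwards. Bazgan, Toubaline and Vanderpooten [1] showed that finding the most vital edges in this sense is $\mathsf{NP}$-hard to approximate within any factor below $7/5$ on vertex-weighted graphs. Fröhlich [8] proved that the decision problem is $\Sigma_2^p$-complete.

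Leiß, Heller, Schäfer, Streicher and Ruzika [17] asked which restrictions make the problem tractable (see also [16]). They proved $\mathsf{NP}$-hardness on trees by a reduction from a knapsack problem. For unit interdiction costs and one median per component, they solved several cases on paths, as well as the case of one deleted edge in a tree with unit lengths. They left open trees with arbitrary lengths, trees with several deleted edges, and larger classes such as series-parallel graphs. We are not aware of an earlier approximation guarantee for the general problem on trees.

**Our contribution.** We show that all of these cases can be solved to any fixed accuracy in polynomial time. Our main result, Theorem 5.2, is an efficient polynomial-time approximation scheme on graphs of bounded treewidth. Here *efficient* means that the degree of the polynomial does not depend on the accuracy.

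Two reductions show the limits of this result. The problem is strongly $\mathsf{NP}$-hard on trees, and on planar graphs it is $\mathsf{NP}$-hard to approximate within $n^{1-\alpha}$ for every $\alpha>0$. Like the reduction in [17], both use edges of length zero and edges that are too expensive to delete. Assuming $\mathsf P\ne\mathsf{NP}$, this determines all minor-closed classes with an approximation scheme (Corollary 5.3).

The main difficulty is that the interdictor needs a *lower* bound that holds for all answers of the locator. A state of the interdictor's dynamic program is therefore an entire table of the locator's dynamic program. Standard rounding on a balanced decomposition, as in [15], leaves polylogarithmically many numbers per table, and thus quasi-polynomially many tables. We reduce the number of entries to a power of $\log\log n$ in three steps.

1. Once locations have a suitable price, it is enough to count them modulo a constant. The proof combines two Lagrangian optima, as is done for other purposes in [13, 18]. Retaining a congruence is in the spirit of Gomory's group relaxation [11].
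2. At each vertex, distances need to be accurate on only two scales. One is related to the average cluster cost used for coresets [12], and the other to the radius of Mettu and Plaxton [19].
3. Coarse rounding errors need to occur at only $O(\log\log n)$ levels of the decomposition. This adapts the shortcutting idea of Filtser and Le [7].

The price and the scales depend on the unknown optimal strategy. The algorithm may nevertheless guess them, because every guess gives a valid lower bound.

**Outline.** Section 2 defines the problem, and Section 3 contains the hardness results. Section 4 constructs the lower bound for a fixed strategy. Section 5 maximizes this bound over all strategies. Section 6 lists open questions.

## 2 Preliminaries and problem formulation

Let $G=(V,E)$ be a simple undirected graph with $n\ge2$ vertices, and let $\mathbb Z_+$ include zero. Each vertex has an integer weight $w_v\ge1$, and $W:=\sum_v w_v$. The model of [17] is the case $w\equiv1$.

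Given costs $b\colon E\to\mathbb Z_+$ and a budget $B$, the feasible strategies form the set
$$\Gamma:=\Big\{\gamma\in\{0,1\}^E : \sum_{e}b(e)\gamma_e\le B\Big\}.$$
An edge of cost $B+1$ is called *protected*. The graph $G(\gamma)$ arises by deleting the edges with $\gamma_e=1$. Distances are shortest path lengths, and a minimum over the empty set is $\infty$. We write
$$f_\gamma(X):=\sum_{v\in V}w_v\,d_{G(\gamma)}(v,X),\qquad \operatorname{val}(\gamma):=\min_{X\subseteq V,\ |X|\le p}f_\gamma(X).$$

> **$p$-median location interdiction problem**
>
> *Instance:* Graph $G$, weights $w$, lengths $\ell\colon E\to\mathbb Z_+$, costs $b\colon E\to\mathbb Z_+$, budget $B\in\mathbb Z_+$, and $p\in\{1,\dots,n\}$.
>
> *Task:* Find $\gamma\in\Gamma$ that maximizes $\operatorname{val}(\gamma)$.

The optimal value, which may be infinite, is denoted by $\operatorname{OPT}$. The binary encoding length of the instance is $|I|$.

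A *tree decomposition* is a tree $\mathcal T$ with a bag $V_t\subseteq V$ at each node $t$. Every edge must have both ends in some bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. It follows that if $t$ lies on the tree path between a bag containing $u$ and a bag containing $v$, then every $u$-$v$ path in $G$ meets $V_t$. The graph has *treewidth* at most $\tau$ if it has a decomposition whose bags have size at most $\tau+1$. We assume $\tau\ge1$.

By [2, 3], one can compute in time $O_\tau(n)$ a rooted decomposition with the following properties:

- there are $\nu=O_\tau(n)$ nodes, each with at most two children;
- all bags have size at most $\beta:=3\tau+3$;
- all depths lie in $\{0,\dots,h-1\}$, where $h=O_\tau(\log n)$.

We may take $h=2^\mu$ with $\mu\ge1$. For every vertex and every edge, we fix a node whose bag contains it and call this node its *home*.

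For a set $Z$ of numbers, $\lfloor z\rfloor_Z$ is the largest element of $Z$ that is at most $z$. In particular, $\lfloor\infty\rfloor_Z=\max Z$ for finite $Z$. A function $g$ on $V$ is *Lipschitz* if $|g(u)-g(v)|\le d(u,v)$ for all $u,v$.

## 3 Complexity results

We first strengthen the hardness result of [17].

**Theorem 3.1.** *The $p$-median location interdiction problem is strongly $\mathsf{NP}$-hard on trees with unit vertex weights. Unless $\mathsf P=\mathsf{NP}$, it has no fully polynomial approximation scheme on these trees.*

*Proof.* We reduce from exact cover by 3-sets [10]. Let $r$ triples be given whose union is $\{1,\dots,m\}$. For $x\in\{0,\dots,m\}$ and $A\subseteq\{1,\dots,m\}$, put
$$g_A(x):=2\sum_{i\in A}\max(i-x,0),\qquad g^*:=g_{\{1,\dots,m\}}.$$
Let $\lambda:=4m^2$, $p:=3r+2$ and $K:=(3r+1)\lambda+\binom m2$. We first build a weighted tree, in which weight zero is temporarily allowed.

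- Take a path $v_0,\dots,v_m$ with unit lengths and vertex weights $0,1,\dots,1,m+1$.
- For each triple $A$, join a vertex $u_A$ of weight $0$ to $v_0$ by an edge of length $0$ and cost $b_A:=\sum_x g_A(x)$. For each $i\in A$, attach a leaf $(A,i)$ of weight $2$ to $u_A$ by an edge of length $\lambda/2-i$.
- Take a star with $p$ vertices of weight $1$ and edges of length $\lambda$. Join its center to $v_m$ by an edge of length $K$.

All edges other than the edges $v_0u_A$ are protected, and $B:=\sum_A b_A-\sum_x g^*(x)\ge 0$. Serving the path from $v_x$ costs
$$\sum_{i=1}^m|i-x|+m(m-x)=g^*(x)+\binom m2 .$$
Call a triple *kept* if its edge is not deleted, and let $g$ be the sum of $g_A$ over the kept triples. The budget constraint says that $\sum_x g(x)\ge\sum_x g^*(x)$.

Fix $x$. Place locations at $v_x$, at all leaves of triples that are not kept, and at all other leaves $(A,i)$ with $i\le x$. These are $k\le p-1$ locations. Put the remaining ones in the star, including its center. The star then costs at most $k\lambda$, which we charge as $\lambda$ per location outside the star. A leaf $(A,i)$ without a location pays at most $\lambda-2(i-x)$. Hence
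$$\operatorname{val}(\gamma)\le K+g^*(x)-g(x).\tag{1}$$
If $\operatorname{val}(\gamma)\ge K$, then (1) and the budget constraint force $g=g^*$. Since $g(i-1)-g(i)$ is twice the number of kept leaves $(A,i')$ with $i'\ge i$, the kept triples form an exact cover.

Conversely, keep exactly the triples of an exact cover. Then $g=g^*$, so the strategy is feasible. Consider any set of at most $p$ locations. If a vertex of positive weight is served across the edge of length $K$, the cost is at least $K$. Otherwise, the cost of the star again pays for a charge of $\lambda$ per location outside it.

A leaf $(A,i)$ served by another such leaf pays at least $2(\lambda-2m)\ge\lambda$. A detached triple with a location at $u_A$ accounts for at least $\lambda+3(\lambda-2m)\ge3\lambda$. Thus every detached triple accounts for at least $3\lambda$. Now identify the kept vertices $u_A$ with $v_0$ and count the locations on the path.

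- With none, the total is at least $3r\lambda+2m(\lambda/2-m)\ge K$.
- With exactly one, at $v_x$, it is at least $(3r+1)\lambda+g^*(x)+\binom m2-g(x)=K$.
- With two or more, it is at least $(3r+2)\lambda-g^*(0)\ge K$.

So $\operatorname{OPT}\ge K$ if and only if an exact cover exists.

To obtain unit weights, let $M$ be one more than the number of vertices times the total edge length. Attach $Mw_v$ new leaves to each vertex $v$ by protected edges of length $0$, and give all vertices weight $1$. Locations may be assumed to lie at old vertices, and a set $X$ now costs $Mf_\gamma(X)+\sum_v d(v,X)$, where the sum runs over the old vertices. This sum is less than $M$ for the sets used in (1). Hence the new optimum is at least $MK$ if and only if an exact cover exists. All numbers, including the optimum, are polynomially bounded integers, which proves both claims. ∎

**Theorem 3.2.** *Let $0<\alpha<1$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm finds a feasible strategy of value at least $\operatorname{OPT}/n^{1-\alpha}$ on all planar graphs. This holds even for unit vertex weights, lengths in $\{0,1\}$ and finite $\operatorname{OPT}$.*

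*Proof.* Given a planar graph $H$, a set of $k\ge2$ terminals and a number $B$, it is $\mathsf{NP}$-hard to decide whether deleting at most $B$ edges can separate all terminals from each other [6].

Give the edges of $H$ length $0$ and cost $1$. Next to each edge, add a path of two protected edges with lengths $0$ and $1$. Join different components by protected bridges of length $1$. Let $n_0$ be the number of vertices so far, and fix an integer $s>4/\alpha$. Attach $n_0^s$ leaves to every terminal by protected edges of length $0$, and let $p:=k-1$. The resulting graph is planar, cannot be disconnected within the budget, and has $n\le n_0^{s+2}$ vertices.

If a strategy separates the terminals in $H$, then some terminal has positive distance from all locations, so the value is at least $n_0^s$. Otherwise, $k-1$ locations serve all terminals at distance $0$, and the value is at most $n_0^2$. Since $n_0^s/n^{1-\alpha}>n_0^2$, the algorithm would return a separating set whenever one exists. ∎

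## 4 Bounding the locator's cost

Fix $\varepsilon$ such that $1/\varepsilon\ge20$ is an integer, and put $L:=nW/\varepsilon$. We work with *bounded instances*. In such an instance, $G$ is connected and each edge has two lengths $\ell^0(e),\ell^1(e)\in\{0,\dots,L\}$. A strategy $\gamma$ deletes nothing, but gives each edge $e$ the length $\ell^{\gamma_e}(e)$. Section 5 reduces the original problem to this case. We use the parameters
$$D:=\frac{48\beta}{\varepsilon^2},\qquad \eta:=\frac{\varepsilon^2}{8D},\qquad \delta:=\frac{\eta}{3h},\qquad q:=\frac{48\mu}{\eta},\qquad Q:=\frac{24h}{\eta}.$$
The numbers $D$, $q$ and $Q$ are integers.

Throughout this section, $\gamma$ is fixed. We write $d$ for its distances, $f$ for $f_\gamma$, and $K:=\operatorname{val}(\gamma)$.

### 4.1 Counting locations modulo a constant

Replacing the constraint $|X|\le p$ by a price is not accurate enough, as the standard star example shows.

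**Example 4.1.** Take a star with unit lengths, a center of weight $1$, and $s\ge3$ leaves of weight $s$. For $p=s-1$, the optimal cost is $2s$. The center alone costs $s^2$, and the set of all leaves costs $1$. Averaging these two solutions with weights $\frac1{s-1}$ and $\frac{s-2}{s-1}$ shows that $\min_X\big(f(X)+\lambda(|X|-p)\big)\le s+2$ for every $\lambda$.

The gap almost disappears if locations can only be traded in batches of $D$. Call a pair $(X,k)$ *admissible* if $X\subseteq V$, $k\ge|X|$ and $k\equiv p\pmod D$.

Given a nonempty set $R\subseteq V$ of *centers*, assign each vertex to a nearest center, and each center to itself. Let $S_c$ be the cluster of vertices assigned to $c$, and let $W_c$ be its weight.

**Lemma 4.2.** *If $K>0$, there are $\lambda_0\in[K/(nD),\,2K/D]$ and $R\subseteq V$ such that*

*(a) $f(X)+\lambda_0(k-p)\ge(1-\varepsilon)K$ for every admissible pair $(X,k)$;*

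*(b) $f(R)\le K$, and $W_c\,d(c,c')\ge\lambda_0$ for all distinct $c,c'\in R$.*

*Proof.* Since $K>0$, we have $p<n$. Consider the lower convex envelope of $k\mapsto\min_{|X|=k}f(X)$ on $\{1,\dots,n\}$, and its linear piece containing $[p,p+1]$. Let this piece have endpoints $k_1\le p<k_2$, slope $-\lambda^*$, and value $\bar K$ at $p$. Its value at $k_1$ is at least $K$, so $0<\bar K\le K$. As $f(V)=0$, we get $\lambda^*\ge\bar K/n>0$. Thus
$$f(X)+\lambda^*(k-p)\ge\bar K\qquad\text{whenever }k\ge|X|.\tag{2}$$
Equality holds for pairs $(X_1,k_1)$ and $(R,k_2)$ with $|X_1|=k_1$ and $|R|=k_2$. In particular, $f(R)\le K$ and $k_2-p\le K/\lambda^*$. For distinct $c,c'\in R$, inequality (2) gives
$$\lambda^*\le f(R\setminus\{c\})-f(R)\le W_c\,d(c,c').$$
So (b) holds for every $\lambda_0\le\lambda^*$.

**Case 1: $\lambda^*\ge2K/D$.** Put $\lambda_0:=K/D$, and let $(X,k)$ be admissible with $k=p+iD$. If $i\ge1$, then $\lambda_0(k-p)\ge K$. If $i=0$, then $f(X)\ge K$. If $i\le-1$, then (2) gives $f(X)\ge2|i|K$, while $\lambda_0(k-p)=-|i|K$. This proves (a).

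**Case 2: $\lambda^*<2K/D$.** We show that $\bar K\ge(1-\varepsilon)K$. The lemma then holds with $\lambda_0:=\lambda^*$.

Let the *charge* of a node $t$ be the number of vertices of $R$ with home $t$, minus the number of vertices of $X_1$ with home $t$. Each charge is at most $\beta$, and the charges sum to $k_2-k_1$. Put $a:=\beta+4\beta/\varepsilon$.

We remove subtrees from $\mathcal T$ in rounds. Let $i$ be the number of completed rounds and $\Delta$ the total charge removed. Continue as long as $\Delta-i\beta<k_2-p$ and the remaining charge is at least $a$. In each round, pick a deepest node whose remaining subtree has charge at least $a$, and remove that subtree. Its charge is less than $2a+\beta$.

At termination, the condition that held before the last round gives
$$(i-1)(a-\beta)<k_2-p\le K/\lambda^*,\qquad \Delta<k_2-p+i\beta+2a.\tag{3}$$
These inequalities also hold if $i=0$. We claim that
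$$K\le\bar K+\lambda^*(2i\beta+2a).\tag{4}$$

Suppose first that $\Delta-i\beta<k_2-p$. Then the remaining charge $k_2-k_1-\Delta$ is less than $a$, so $p-k_1<a+i\beta$. Now (4) follows from $K\le f(X_1)=\bar K+\lambda^*(p-k_1)$.

Otherwise, let $U$ be the set of vertices whose home was removed, and let $Y$ be the union of the bags of the $i$ picked nodes. Every path between $U$ and $V\setminus U$ meets $Y$. Define
$$X':=(X_1\cap U)\cup(R\setminus U)\cup Y,\qquad X'':=(R\cap U)\cup(X_1\setminus U)\cup Y.$$
For $v\in U$, we have $d(v,X')\le d(v,X_1)$ and $d(v,X'')\le d(v,R)$. For $v\notin U$, the same holds with $X_1$ and $R$ exchanged. Hence $f(X')+f(X'')\le f(X_1)+f(R)$.

Moreover, $|X'|\le k_2-\Delta+i\beta\le p$ and $|X''|\le k_1+\Delta+i\beta$. By (2), $f(X'')\ge f(X_1)-\lambda^*(\Delta+i\beta)$. Therefore
$$K\le f(X')\le f(R)+\lambda^*(\Delta+i\beta)=\bar K+\lambda^*\big(\Delta+i\beta-(k_2-p)\big),$$
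and (4) follows from (3).

Finally, (3) gives $2(i-1)\beta\lambda^*\le\varepsilon K/2$, and
$$\lambda^*(2\beta+2a)\le\frac{2K}{D}\cdot\frac{12\beta}{\varepsilon}=\frac{\varepsilon K}2 .$$
Together with (4), this proves $\bar K\ge(1-\varepsilon)K$. ∎

### 4.2 Two distance scales

Let $K>0$, and take $\lambda_0$ and $R$ from Lemma 4.2. For $c\in R$, put
$$r_c:=\frac1{W_c}\sum_{v\in S_c}w_v\,d(v,c),\qquad s_c:=\frac{\lambda_0}{W_c}.$$
By Lemma 4.2(b),
$$d(c,c')\ge\max(s_c,s_{c'})\qquad\text{for distinct }c,c'\in R.\tag{5}$$
The two scales are the Lipschitz functions
$$\sigma(v):=\min_{c\in R}\big(d(v,c)+2r_c\big),\qquad \rho(v):=\min_{c\in R}\big(d(v,c)+2r_c+2Ds_c\big).$$
The next lemma shows that the locator gains little from underestimated distances, provided that the estimates are accurate on both scales.

**Lemma 4.3.** *Let $(X,k)$ be admissible, and let $\varphi\colon V\to\mathbb R$ satisfy*
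$$\varphi(v)\ge\min\big(d(v,X),\pi(v)\big)-\eta\,\pi(v)\qquad\text{for all }v\in V\text{ and }\pi\in\{\sigma,\rho\}.\tag{6}$$
*Then there is an admissible pair $(X',k')$ with $k'\ge k$ and*
$$(1-\varepsilon)^2f(X')+\lambda_0(k'-k)\le\sum_v w_v\varphi(v)+\varepsilon K.$$

*Proof.* Let $g:=\min(d(\cdot,X),\rho)$ and $g_0:=\min(d(\cdot,X),\sigma)=\min(g,\sigma)$. Both functions are Lipschitz. For $v\in S_c$, put $\psi(v):=\varphi(v)+\eta\,(d(v,c)+2r_c)$. Then
$$\sum_v w_v\psi(v)=\sum_v w_v\varphi(v)+3\eta f(R)\le\sum_v w_v\varphi(v)+\varepsilon K.$$
Since $2\eta D=\varepsilon^2/4$, condition (6) gives
$$\psi(v)\ge g_0(v)\quad\text{and}\quad\psi(v)\ge g(v)-\varepsilon^2s_c/4\qquad\text{for }v\in S_c.\tag{7}$$

Call a center $c$ *remote* if $g(c)\ge2r_c+2Ds_c$, and *displaced* if $2r_c<g(c)<\varepsilon s_c/2$. No center is both. Let $X^+$ consist of $X$ and the remote centers. Then
$$d(v,X^+)\le g(v)\qquad\text{for all }v.\tag{8}$$
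Indeed, if $g(v)\neq d(v,X)$, then $g(v)=d(v,c)+2r_c+2Ds_c$ for some $c$, and this center is remote because $g$ is Lipschitz.

By (8), each displaced center $c$ has a location $x_c\in X^+$ with $d(c,x_c)<\varepsilon s_c/2$. By (5), these locations are distinct, and none of them is a remote center. Obtain $X'$ from $X^+$ by replacing each $x_c$ with $c$. Obtain $k'$ from $k$ by adding $D$ for each remote center. Then $(X',k')$ is admissible, and $X'$ contains all remote and all displaced centers. The cluster of such a center $c$ costs at most $W_cr_c$ under $X'$. We now consider each cluster separately.

**Case 1: $c$ is remote.** By (7) and the Lipschitz property,
$$\sum_{v\in S_c}w_v\psi(v)\ge W_c\big(g(c)-r_c-\varepsilon^2s_c/4\big)\ge W_cr_c+D\lambda_0 .$$
This pays for the cluster and for its contribution to $\lambda_0(k'-k)$.

**Case 2: $c$ is displaced.** All other centers have distance at least $s_c>2r_c$ from $c$. Thus $\sigma(c)=2r_c$ and $g_0(c)=2r_c$. By (7),
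$$\sum_{v\in S_c}w_v\psi(v)\ge W_c\big(g_0(c)-r_c\big)=W_cr_c .$$

**Case 3: $c$ is neither.** Let $v\in S_c$. We first claim that $\psi(v)\ge(1-\varepsilon)g(v)$. By (7), this holds if $g(v)\le\sigma(v)$ or $g(v)\ge\varepsilon s_c/4$. Otherwise, some center $c'$ satisfies
$$d(v,c')+2r_{c'}<g(v)<\varepsilon s_c/4 .$$
Then $d(c,c')\le2d(v,c')<s_c$, so $c'=c$ by (5). It follows that
$$2r_c<g(v)-d(v,c)\le g(c)\le g(v)+d(v,c)<\varepsilon s_c/2 .$$
So $c$ is displaced, a contradiction.

Next, we claim that $d(v,X^+)\ge(1-\varepsilon)d(v,X')$. Only the case $d(v,X^+)=d(v,x_{c'})$ for a displaced center $c'$ needs an argument. Here $c'\ne c$, so $d(v,c')\ge d(c,c')/2\ge s_{c'}/2$. Hence $d(v,x_{c'})\ge(1-\varepsilon)d(v,c')$, as claimed. With (8), we obtain $\psi(v)\ge(1-\varepsilon)^2d(v,X')$.

Summing over all clusters proves the lemma. ∎

### 4.3 Rounded distance labels

We now compute a function $\varphi$ that satisfies (6) and uses few different numbers at each node of $\mathcal T$.

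Let $G_t$ consist of the vertices in the bags of the subtree rooted at $t$, and of the edges whose home lies in this subtree. Let $d_t$ be its distance function. We define estimates $\hat d_t$ on $V_t\times V_t$ from the leaves upwards. Form a multigraph on $V_t$ from the edges with home $t$. For every child $t'$ and all $u,v\in V_t\cap V_{t'}$, add an edge $uv$ of length $\hat d_{t'}(u,v)$. Then $\hat d_t$ is the distance in this multigraph, with finite positive values rounded down to integer powers of $1-\delta$.

Without rounding, this recursion computes $d_t$. Since $d\le d_t$ and $(1-\delta)^h\ge1-\eta/3$, we have
$$(1-\eta/3)\,d\le\hat d_t\le d_t\qquad\text{on }V_t\times V_t.\tag{9}$$

Let $\Pi$ consist of $0$ and the integer powers of two in $[1/(nW),\,14nWL]$. Put
$$N:=1+4\beta^2(\mu+1)(q+1).$$
A *palette* is a set of at most $N$ numbers that contains $0$ and lies in the union of at most $2\beta$ grids $\{0,s/Q,2s/Q,\dots,s\}$ with $s\in\Pi$.

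Suppose that every node $t$ has a palette $Z_t$. A *response* assigns to each node a set $X_t\subseteq V_t$ and an integer $k_t\ge|X_t|$. We write $X:=\bigcup_tX_t$ and $k:=\sum_tk_t$, and call the response admissible if $(X,k)$ is. A response determines the following labels for $u\in V_t$, where $t'$ ranges over the children of $t$ and $t^+$ is its parent:
$$
\begin{aligned}
y_t(u)&:=\Big\lfloor\min\Big(\min_{v\in X_t}\hat d_t(v,u),\ \min_{t',\ v\in V_t\cap V_{t'}}\big(y_{t'}(v)+\hat d_t(v,u)\big)\Big)\Big\rfloor_{Z_t},\\
x_t(u)&:=\Big\lfloor\min_{v\in V_t\cap V_{t^+}}\big(z_{t^+}(v)+\hat d_t(v,u)\big)\Big\rfloor_{Z_t},\\
z_t(u)&:=\min\big(x_t(u),y_t(u)\big).
\end{aligned}\tag{10}
$$
At the root, the minimum defining $x_t$ is empty. The label $y_t$ describes service from within the subtree, and $x_t$ describes service through the parent. We put $\varphi(v):=z_t(v)$, where $t$ is the home of $v$.

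**Lemma 4.4.** *For all palettes and all responses, $\varphi(v)\le d(v,X)$ for every $v\in V$.*

*Proof.* Let $X(t)$ be the union of the sets $X_s$ over the nodes $s$ in the subtree of $t$. We first show $y_t(u)\le d_t(u,X(t))$ by induction from the leaves. Take a shortest path in $G_t$ from $X(t)$ to $u$. If it starts in $X_t$, use (9). Otherwise it starts in $X(t')$ for a child $t'$. Its first vertex $v$ in $V_t$ belongs to $V_{t'}$, and the part up to $v$ lies in $G_{t'}$. Induction and (9) apply.

Next, we show $z_t(u)\le d(u,X)$ by induction from the root, where it follows from the bound on $y_t$. At any other node, take a shortest path from $X$ to $u$. If it avoids $V_t\cap V_{t^+}$, then it lies in $G_t$ and starts in $X(t)$, so the bound on $y_t$ applies. Otherwise, the part after its last vertex in $V_t\cap V_{t^+}$ lies in $G_t$. Induction and (9) then give $x_t(u)\le d(u,X)$. ∎

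**Lemma 4.5.** *If $K>0$, there are palettes such that (6) holds for every response.*

*Proof.* A *position* is a pair $(t,v)$ with $v\in V_t$. If $t'$ and $t$ are adjacent, $v\in V_t\cap V_{t'}$ and $u\in V_t$, there is a *step* of length $\hat d_t(v,u)$ from $(t',v)$ to $(t,u)$. A *route* is a sequence of positions joined by steps. It is *monotone* if all steps ascend towards the root or all steps descend. A single position counts as a monotone route.

To *run* a number along a route, round it down at the first position, add the length of the first step, round down at the next position, and continue in this way to the last position.

**Step 1: Construction.** Fix $\pi\in\{\sigma,\rho\}$. Let $\bar\pi(v)$ be $\pi(v)$ rounded up to a power of two, with $\bar\pi(v)=0$ if $\pi(v)=0$.

Nonzero values of $\sigma$ are at least $1/W$. Since $1\le K\le nWL$, the bounds on $\lambda_0$ give $\rho\ge1/(nW)$ and $\sigma\le\rho\le3nL+4K\le7nWL$. Thus $\bar\pi(v)\in\Pi$. Define the *fine* and the *coarse* grid of $v$ by
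$$F_v:=\{i\bar\pi(v)/Q:0\le i\le Q\},\qquad C_v:=\{i\bar\pi(v)/q:0\le i\le q\}.$$

If there is a monotone route from $P$ to $P'$, let $\Phi_{P,P'}(z)$ be the smallest result of running $z$ along such a route, where the rounding at each position $(t,v)$ is to $F_v$. This function is nondecreasing, and it depends only on the fine rounding of $z$ at $P$.

The *hubs* of a node at depth $i$ are its ancestors at depths $2^j\lfloor i/2^j\rfloor$ for $0\le j\le\mu$. They include the node itself. Consider a position $P=(t,v)$, a position $H=(a,v')$ such that $a$ is a hub of $t$, and a number $\theta\in C_{v'}$. Put the following two numbers into $Z_t$ whenever they exist:
$$\Phi_{H,P}(\theta)\qquad\text{and}\qquad\min\{\zeta\in F_v:\Phi_{P,H}(\zeta)\ge\theta\}.\tag{11}$$
Do this for all choices of $P$, $H$, $\theta$ and $\pi$, and add $0$. Both numbers in (11) lie in $F_v$, and $|Z_t|\le N$. So $Z_t$ is a palette.

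**Step 2: Splitting a route.** Fix a response, a position $(t,u)$ and $\pi\in\{\sigma,\rho\}$. Following the minimizers in (10) shows that $z_t(u)$ results from running a number along a route to $(t,u)$, with rounding to the palettes. The route first ascends and then descends. If it starts at $(t_0,v_0)$, the initial number is either $\infty$ or $\hat d_{t_0}(v,v_0)$ for some $v\in X$.

The route has at most $2h$ positions. Every interval in $\{0,\dots,h-1\}$ is a disjoint union of at most $2\mu$ intervals of the form $\{i2^j,\dots,(i+1)2^j-1\}$. Hence the positions split into at most $4\mu$ consecutive monotone segments, such that the top node of each segment is a hub of all its nodes.

**Step 3: One coarse rounding per segment.** Let $P_1,\dots,P_m$ be a segment, with $P_i=(t_i,v_i)$, and let $z$ be the number arriving at $P_1$.

Suppose that the segment descends, and put $\theta:=\lfloor z\rfloor_{C_{v_1}}$. We claim that the number at $P_i$ is at least $\Phi_{P_1,P_i}(\theta)$, both before and after rounding. Before rounding, this follows from $z\ge\theta$ for $i=1$, and from the claim for $P_{i-1}$ and the definition of $\Phi$ for $i>1$. Rounding preserves the bound, because $\Phi_{P_1,P_i}(\theta)\in Z_{t_i}$. So the output of the segment is at least
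$$\Phi_{P_1,P_m}\big(\lfloor z\rfloor_{C_{v_1}}\big).$$

Suppose that the segment ascends, and put $\theta:=\lfloor\Phi_{P_1,P_m}(z)\rfloor_{C_{v_m}}$. We claim that the number $a_i$ arriving at $P_i$ satisfies $\Phi_{P_i,P_m}(a_i)\ge\theta$. This is clear for $i=1$. If it holds for $i$, then
$$\zeta_i:=\min\{\zeta\in F_{v_i}:\Phi_{P_i,P_m}(\zeta)\ge\theta\}$$
exists and is at most $a_i$. As $\zeta_i\in Z_{t_i}$, the rounded number at $P_i$ is at least $\zeta_i$. For $i<m$, it follows that $\Phi_{P_{i+1},P_m}(a_{i+1})\ge\Phi_{P_i,P_m}(\zeta_i)\ge\theta$. For $i=m$, we have $\zeta_m\ge\theta$. So the output of the segment is at least
$$\big\lfloor\Phi_{P_1,P_m}(z)\big\rfloor_{C_{v_m}}.$$

All operations are nondecreasing, so these bounds can be applied to one segment after another. Consequently, $z_t(u)$ is at least the result of a run that uses at most $2h$ fine roundings, at most $4\mu$ coarse roundings, and no others. This run may follow a different route, but it has the same end positions and the same initial number.

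**Step 4: The total error.** Put $g:=\min(d(u,X),\pi(u))$ and
$$\chi(v):=(1-\eta/3)\max\big(g-d(u,v),0\big).$$
Then $\chi$ vanishes on $X$, and $\chi\le\pi$ because $\pi$ is Lipschitz. During the run just obtained, let the *deficit* at a position $(s,v)$ be the amount by which the current number falls short of $\chi(v)$, or zero if it does not fall short.

By (9), the deficit is initially zero, and steps do not increase it. Consider a rounding at $(s,v)$. If $\chi(v)=0$, the deficit stays zero. Otherwise $d(u,v)<\pi(u)$, so $\bar\pi(v)\le2\pi(v)\le4\pi(u)$. Both grids extend to $\bar\pi(v)\ge\chi(v)$, so the deficit grows by at most the grid spacing. The final deficit is therefore at most
$$4\pi(u)\Big(\frac{2h}{Q}+\frac{4\mu}{q}\Big)=\frac23\,\eta\,\pi(u).$$
We conclude that $z_t(u)\ge\chi(u)-\frac23\eta\pi(u)\ge g-\eta\pi(u)$. ∎

### 4.4 Rounded costs

Let $\lambda>0$ be a price. The term $\lambda p$ can be much larger than $K$, so our rounding of costs must preserve multiples of $\lambda$. Let $\Xi$ consist of $0$ and the integer powers of $1-\delta$ in $[\varepsilon/\nu,1)$, and put
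$$\Lambda:=\{\lambda(i+\xi):i\in\mathbb Z_+,\ \xi\in\Xi\}.$$
For $z\ge0$, we have
$$\lfloor z+\lambda\rfloor_\Lambda=\lfloor z\rfloor_\Lambda+\lambda,\qquad \lfloor z\rfloor_\Lambda\ge(1-\delta)z-\varepsilon\lambda/\nu.\tag{12}$$
The rounded cost of a response is defined from the leaves upwards by
$$J_t:=\Big\lfloor\lambda k_t+\sum_{v\text{ with home }t}w_vz_t(v)+\sum_{t'\text{ child of }t}J_{t'}\Big\rfloor_\Lambda .\tag{13}$$
For a family $Z=(Z_t)$ of palettes, let $\operatorname{LB}(\gamma,Z,\lambda)$ be the minimum of $J_{\mathrm{root}}-\lambda p$ over all admissible responses. A *candidate price* is an integer power of $1-\varepsilon$ in $[1/(2nD),\,nWL]$.

**Lemma 4.6.** *For all $Z$ and $\lambda$, we have $\operatorname{LB}(\gamma,Z,\lambda)\le K$. If $K>0$, there are palettes $Z$ and a candidate price $\lambda$ with $\operatorname{LB}(\gamma,Z,\lambda)\ge(1-7\varepsilon)K$.*

*Proof.* By (12), the terms $\lambda k_t$ pass through all roundings unchanged. Thus every response satisfies
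$$(1-\delta)^h\sum_vw_v\varphi(v)-\varepsilon\lambda\ \le\ J_{\mathrm{root}}-\lambda k\ \le\ \sum_vw_v\varphi(v).\tag{14}$$
For the first claim, take an optimal set of exactly $p$ locations. Let $X_t$ consist of its members with home $t$, and let $k_t:=|X_t|$. Lemma 4.4 and (14) give $J_{\mathrm{root}}-\lambda p\le K$.

For the second claim, take the palettes of Lemma 4.5 and a candidate price $\lambda=\alpha\lambda_0$ with $(1-\varepsilon)^4\le\alpha\le(1-\varepsilon)^3$. Note that $\lambda\le K$. Given an admissible response, let $(X',k')$ be the pair from Lemma 4.3. By (14), Lemma 4.3 and Lemma 4.2(a),
$$
\begin{aligned}
J_{\mathrm{root}}-\lambda p&\ge(1-\varepsilon)\sum_vw_v\varphi(v)+\lambda(k-p)-\varepsilon K\\
&\ge(1-\varepsilon)^3f(X')+(1-\varepsilon)\lambda_0(k'-k)+\lambda(k-p)-2\varepsilon K\\
&\ge\alpha\big(f(X')+\lambda_0(k'-p)\big)-2\varepsilon K\\
&\ge(1-\varepsilon)^5K-2\varepsilon K\ \ge\ (1-7\varepsilon)K .
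\end{aligned}
$$
The third inequality uses $k'\ge k$. ∎

## 5 Interdicting a graph of bounded treewidth

We now let the interdictor choose the palettes together with the strategy. Below, $\kappa$ denotes a function of $\tau$ and $\varepsilon$ that may change from one occurrence to the next. Constants in $O(\cdot)$ without a subscript are absolute.

**Lemma 5.1.** *Given a bounded instance and a candidate price $\lambda$, one can maximize $\operatorname{LB}(\gamma,Z,\lambda)$ over all $\gamma\in\Gamma$ and all families $Z$ of palettes in time $\kappa\cdot(\log W)^{O(\tau^2)}\,|I|^{O(1)}$.*

*Proof.* A *partial plan* at $t$ fixes the palettes in the subtree of $t$, and $\gamma_e$ for every edge with home in this subtree.

Given a partial plan, we define a table $T_t$. It is indexed by vectors $x,y\in Z_t^{V_t}$ and residues $j$ modulo $D$. Consider the responses on the subtree of $t$ that satisfy $y_t\le y$ coordinatewise and whose numbers $k_s$ sum to $j$ modulo $D$. Compute their labels with $x$ in place of $x_t$. Then $T_t(x,y,j)$ is the smallest resulting value of $J_t$.

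The *signature* of the partial plan is $(\hat d_t,Z_t,T_t)$. At the root, the signature determines
$$\operatorname{LB}(\gamma,Z,\lambda)=T_{\mathrm{root}}(\bar z,\bar z,p)-\lambda p,$$
where every coordinate of $\bar z$ equals $\max Z_{\mathrm{root}}$.

**Step 1: Combining signatures.** We claim that the signature at $t$ is determined by $Z_t$, the decisions on the edges with home $t$, and the signatures at the children. For $\hat d_t$, this is its definition.

To compute $T_t(x,y,j)$, enumerate $X_t\subseteq V_t$ and $k_t\in\{|X_t|,\dots,|X_t|+D-1\}$. For each child $t'$, also enumerate a vector $y'\in Z_{t'}^{V_{t'}}$ and a residue $j'$. Evaluate $y_t$, $z_t$ and the vectors $x_{t'}$ by (10), with $y'$ in place of $y_{t'}$ and $x$ in place of $x_t$. Discard the choice unless $y_t\le y$ and $k_t+\sum j'\equiv j$. Then evaluate (13) with $T_{t'}(x_{t'},y',j')$ in place of $J_{t'}$, and take the minimum over all remaining choices.

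This minimum is at most $T_t(x,y,j)$. Indeed, an optimal response has $k_t<|X_t|+D$, so its actual labels and residues occur among the choices. Conversely, for any remaining choice, combine responses that attain the entries of the children. Their actual labels $y_{t'}$ are at most the guessed ones. Since (10) and (13) are nondecreasing in all their inputs, the combined response satisfies $y_t\le y$ and costs at most the computed value. This proves the claim.

**Step 2: Counting signatures.** Take a response that attains the smallest entry $T_{\min}$ of $T_t$. Replace $X_t$ by $V_t$, and increase $k_t$ by an amount between $\beta$ and $\beta+D-1$ to obtain any desired residue. Then $y_t=z_t=0$ for every $x$, and no label below $t$ increases. By (12), all entries of $T_t$ therefore lie in
$$\Lambda\cap[\,T_{\min},\ T_{\min}+\lambda(\beta+D)\,].$$
Choosing $X_s=V_s$ at every node $s$ shows that $T_{\min}\le\lambda\beta\nu$. For a given palette, there are thus at most
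$$(\beta\nu+1)\big((\beta+D+1)\,|\Xi|\big)^{DN^{2\beta}}$$
tables. There are at most $|\Pi|^{2\beta}\big(2\beta(Q+1)\big)^N$ palettes.

By (9), the finite positive values of $\hat d_t$ lie in $[1/2,\,nL]$. Each of its at most $\beta^2$ entries therefore has $O_{\tau,\varepsilon}(\log^2W)$ possible values, where we use $n\le W$. Moreover,
$$|\Pi|=O_{\tau,\varepsilon}(\log W),\quad |\Xi|=O_{\tau,\varepsilon}(\log^2n),\quad Q=O_{\tau,\varepsilon}(\log n),\quad N=O_{\tau,\varepsilon}\big((\log\log 4n)^2\big).$$
The number of signatures at a node is consequently at most
$$\kappa\cdot n\,(\log W)^{O(\tau^2)}\cdot2^{O_{\tau,\varepsilon}\left((\log\log 4n)^{4\beta+1}\right)}\ \le\ \kappa\cdot n^2(\log W)^{O(\tau^2)},$$
because every fixed power of $\log\log 4n$ is $o(\log n)$.

**Step 3: The dynamic program.** Process $\mathcal T$ from the leaves upwards. For every signature that occurs, store a partial plan of minimum interdiction cost. At a node $t$, try all combinations of stored signatures of the children, all palettes $Z_t$, and all of the at most $2^{\beta^2}$ decisions on the edges with home $t$. Interdiction costs add up, since every edge has exactly one home. By Step 1, this finds every signature together with its exact minimum cost.

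At the root, return the best plan of cost at most $B$. Apart from weights and interdiction costs, all numbers are rationals with $\kappa\cdot(\log W)^{O(1)}$ bits. The running time follows from Step 2. ∎

**Theorem 5.2.** *There is a deterministic algorithm which, given $\varepsilon\in(0,1)$ and an instance of the $p$-median location interdiction problem on a graph of treewidth at most $\tau$, returns $\gamma\in\Gamma$ with*
$$\operatorname{val}(\gamma)\ge(1-\varepsilon)\operatorname{OPT}.$$
*Its running time is $\kappa(\tau,\varepsilon)\,(\log W)^{O(\tau^2)}\,|I|^{O(1)}$. For unit vertex weights, the running time is $\kappa(\tau,\varepsilon)\,|I|^{O(1)}$.*

*Proof.* It suffices to achieve the factor $1-9\varepsilon$ when $1/\varepsilon\ge20$ is an integer.

Consider a bounded instance first. Apply Lemma 5.1 to each of the $O_{\tau,\varepsilon}(\log W)$ candidate prices. Keep the strategy $\gamma$ with the largest bound, and let $A$ be the maximum of that bound and $0$. By Lemma 4.6,
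$$(1-7\varepsilon)\operatorname{OPT}\le A\le\operatorname{val}(\gamma).\tag{15}$$

Now consider an original instance, and put $M:=1+2W\sum_e\ell(e)$. Instead of deleting an interdicted edge, give it length $M$. Join the components of $G$ by bridges that have length $M$ under every strategy. This keeps the treewidth at most $\tau$. A finite value $\operatorname{val}(\gamma)$ is less than $M/2$ and remains unchanged, while an infinite value becomes a finite value of at least $M$. An approximation factor of at least $1/2$ therefore carries over to the original instance, even if its optimum is infinite. From now on, $\operatorname{val}$ and $\operatorname{OPT}$ refer to the modified instance.

For every power of two $K_0\in[1,\,2nWM]$, put $s:=\varepsilon K_0/(nW)$ and replace each length $x$ by $\lfloor\min(x,K_0)/s\rfloor$. This gives a bounded instance, whose distances and values we denote by $d'$ and $\operatorname{val}'$. Under every strategy, $\min(d,K_0)-ns\le s\,d'\le d$. Since all weights are at least $1$, we obtain
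$$\min\big(\operatorname{val}(\gamma),K_0\big)-\varepsilon K_0\le s\operatorname{val}'(\gamma)\le\operatorname{val}(\gamma).$$

Solve each of these bounded instances as in (15), and return the strategy for which $sA$ is largest. Its value is at least $sA$. If $\operatorname{OPT}=0$, every feasible strategy is optimal. Otherwise, one guess satisfies $\operatorname{OPT}\le K_0<2\operatorname{OPT}$, and for this guess
$$sA\ge(1-7\varepsilon)(1-2\varepsilon)\operatorname{OPT}\ge(1-9\varepsilon)\operatorname{OPT}.$$

There are $O(|I|)$ guesses, so Lemma 5.1 gives the running time. For unit weights, $W=n$ and $(\log n)^{O(\tau^2)}=O_\tau(n)$. ∎

Trees have treewidth $1$, and series-parallel graphs have treewidth at most $2$. Theorem 5.2 thus applies to the cases named in [17], and Theorem 3.1 rules out a fully polynomial scheme for general instances on trees unless $\mathsf P=\mathsf{NP}$. For minor-closed classes, we obtain a complete classification.

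**Corollary 5.3.** *Let $\mathcal G$ be a minor-closed class of graphs, and consider $p$-median location interdiction on $\mathcal G$ with arbitrary lengths and interdiction costs.*

*(a) If $\mathcal G$ has bounded treewidth, the problem has an efficient polynomial-time approximation scheme.*

*(b) Otherwise, unless $\mathsf P=\mathsf{NP}$, it has no polynomial-time $n^{1-\alpha}$-approximation for any $\alpha\in(0,1)$, even with unit vertex weights.*

*Proof.* Part (a) is Theorem 5.2. The graphs that exclude a fixed planar graph as a minor have bounded treewidth [20]. In case (b), $\mathcal G$ therefore contains all planar graphs, and Theorem 3.2 applies. ∎

## 6 Conclusion

We gave an efficient approximation scheme for $p$-median location interdiction on graphs of bounded treewidth, without relaxing the budget or the number of locations. For general lengths and costs, and assuming $\mathsf P\neq\mathsf{NP}$, the scheme cannot be made fully polynomial, and it extends to no minor-closed class of unbounded treewidth.

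The function $\kappa$ grows very quickly, so the algorithm is not practical in its present form. Finding the best dependence on $\tau$ and $\varepsilon$ is a natural next step. Our reductions do not settle the exact complexity on trees in which both the lengths and the interdiction costs are all one. It would also be interesting to know what can be achieved on planar graphs if the interdictor may slightly exceed the budget.
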